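\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\calA{\mathcal{A}}
\def\calN{\mathcal{N}}
\def\calW{\mathcal{W}}
\def\1{\mathbf{1}}
\def\var{\mathsf{Var}}
\def\eps{\varepsilon}
\def\ER{\mathsf{ER}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\title{Lottery Designs: Removing the Winner's Curse from\\ One-Stage Multi-Treatment Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-stage experiments that select one of $K$ treatments and estimate its effect. We show that the conflict between these two tasks almost disappears when the sample sizes are randomized. Our design replicates a small random subset of the treatments in advance, and later draws the winner with the same random numbers. Take any $K$ and any selection rule for a balanced Gaussian experiment. With $1+\eps$ times as many units, we select a treatment that is as good as that rule's choice up to $O(\eps^{-3/2})$ standard errors, at every mean vector. Given the winner, our estimate is exactly unbiased and its variance is at most that of a prespecified treatment. The procedure can also be tuned so that the uncorrected confidence interval is conditionally valid. The order $\eps^{-3/2}$ is optimal. With fixed sample sizes, no bound free of $K$ is possible unless the budget is doubled, even if biased estimators are allowed. Finally, we determine the exact frontier between worst-case selection error and estimation variance for one-stage experiments as $K\to\infty$.
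\end{abstract}

\section{Introduction}\label{sec:intro}

Drug screens, variety trials and large A/B/n tests compare many treatments and carry one of them forward. The observations that made this treatment win also overstate its effect, which is known as the winner's curse. \citet{xu} propose to address it when the experiment is designed. Their MUSE design asks for an estimate that is unbiased given the winner, and allocates units to minimize a criterion of the form
\[
\text{MSE}=\text{Selection error}+\text{Estimation error}.
\]
They observe that the two terms compete for units. Their analysis concerns two treatments, and their bias correction is exact only when the gap between the treatments is known. This leaves a basic question. With many treatments, how much must an experiment give up in order to report an unbiased and precise estimate of its winner?

Three distinctions describe our setting.
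\begin{enumerate}
\item Marginal v.s.\ \textbf{Conditional}. Our guarantees hold given the identity of the winner, in finite samples, and for all means, including near ties.
\item Two stages v.s.\ \textbf{One stage}. A confirmatory study of the winner removes the curse, but it needs a second growing season or follow-up period. We assign every unit before any outcome is seen.
\item Fixed v.s.\ \textbf{Randomized sample sizes}. Post-selection methods take the sample sizes as given and divide the information in each arm between selection and estimation. We let the designer draw the sample sizes at random.
\end{enumerate}

In one stage, the obvious way to obtain a confirmatory sample is to replicate every treatment, which doubles the cost. We prove that with fixed sample sizes this factor of two cannot be avoided. With randomized sample sizes it falls to $1+\eps$.

The reason is that the curse is severe only when many treatments could have won. In that case a small random subset of the treatments already contains a suitable winner, and this subset can be replicated in advance. When few treatments contend, a smooth choice among them causes little bias. One lottery covers both cases and everything between them.

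\vspace{0.3cm}
\noindent\textbf{Contributions}.
\begin{itemize}
\item On the methodological side (Section~\ref{sec:method}), we introduce the lottery design, together with an explicit selection rule and an explicit estimator. Neither uses the unknown means or a pilot study.
\item On the theoretical side (Section~\ref{sec:theory}), we determine the cost of removing the curse in one stage.
\begin{itemize}
\item With a fraction $\eps$ of extra units, the winner is estimated without conditional bias and as precisely as a prespecified treatment. The loss in selection is $O(\eps^{-3/2})$ standard errors for every $K$. This holds against the empirical best (Theorem~\ref{thm:main}) and against an arbitrary selection rule (Theorem~\ref{thm:any}).
\item Every fixed allocation with less than twice the budget has a loss of order at least $\sqrt{\log K}$ (Theorem~\ref{thm:fixed}). No randomized allocation improves the order $\eps^{-3/2}$ (Theorem~\ref{thm:lower}).
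\item As $K\to\infty$, we find in closed form all attainable pairs of worst-case selection error and estimation error (Theorem~\ref{thm:frontier}).
\end{itemize}
\end{itemize}

\noindent\textbf{Organization}. Section~\ref{sec:formulation} states the problem and reviews earlier work. Section~\ref{sec:method} describes the design, Section~\ref{sec:theory} gives the results, and Section~\ref{sec:discussion} discusses their limits. The proofs are in the appendices.

\section{Problem formulation}\label{sec:formulation}

\subsection{Model}

There are $K\ge2$ treatments and a control, labelled $0$. Units are independent, and a unit in arm $k$ has outcome $\calN(\mu_k,\sigma^2)$ with $\sigma$ known. The vector $\mu=(\mu_1,\dots,\mu_K)\in\RR^K$ is unrestricted. Write $\tau_k=\mu_k-\mu_0$, $\mu_{\max}=\max_{k\ge1}\mu_k$ and $\tau_{\max}=\mu_{\max}-\mu_0$.

The \emph{reference experiment} assigns $n$ units to each treatment. We measure sample sizes in multiples of $n$ and outcomes in multiples of the standard error $\sigma/\sqrt n$. Thus the mean of a sample of size $N$ from arm $k$ is $\calN(\mu_k,1/N)$, and the reference experiment has $N=1$. As usual in design theory, sample sizes are treated as real numbers. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $e_k$ for the $k$th coordinate vector, and
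\[
b=\sqrt{2\log K}.
\]

\subsection{Experiment design}

A \emph{one-stage procedure} draws sample sizes $N_1,\dots,N_K$ before seeing any outcome. It then uses the data, and possibly further randomization, to report a winner $W$ and an estimate $\hat\mu$ of $\mu_W$. Its \emph{budget} is $K^{-1}\sum_k\EE N_k$. It is \emph{fixed} if the $N_k$ are not random. A fixed procedure may still randomize its selection.

The control has a fixed size $N_0$ and sample mean $\hat\mu_0$, and plays no part in selection. The effect estimate is $\hat\tau=\hat\mu-\hat\mu_0$.

\subsubsection{Objective of treatment selection}

Let $J$ be the treatment with the largest sample mean in the reference experiment. At every $\mu$, this is the best choice among rules that treat the arms symmetrically \citep{bahadur}. The \emph{extra regret} of a procedure is
\[
\ER=\sup_{\mu\in\RR^K}\big(\EE\mu_J-\EE\mu_W\big).
\]
The two selections are compared at the same $\mu$, so a bound on $\ER$ is stronger than a comparison of worst-case regrets.

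\subsubsection{Objective of winner's effect estimation}

We ask that, for every $\mu$ and every $w$ with $\PP(W=w)>0$,
\begin{equation}\label{eq:goal}
\EE[\hat\mu\mid W=w]=\mu_w,\qquad \var(\hat\mu\mid W=w)\le V.
\end{equation}
A procedure is \emph{curse-free} if \eqref{eq:goal} holds with $V=1$. This is the guarantee that the reference experiment gives for a treatment named in advance.

Under the first condition in \eqref{eq:goal}, the MUSE criterion is
\begin{equation}\label{eq:mse}
\EE(\hat\tau-\tau_{\max})^2=\underbrace{\EE(\mu_{\max}-\mu_W)^2}_{\text{Selection error}}+\underbrace{\EE[\var(\hat\mu\mid W)]+1/N_0}_{\text{Estimation error}}.
\end{equation}
All probabilities include the randomization of the sample sizes. We condition on the winner, and not on the realized allocation.

\subsection{Literature}

For the empirical best in a single stage, conditionally unbiased estimation is impossible \citep{stallard}. \citet{cohen} obtain it by adding a second stage on the winner. \citet{xu} optimize the allocation for \eqref{eq:mse}, prove asymptotic efficiency of a two-stage plug-in design at a fixed gap, and list more than two treatments as a future direction.

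Conditional inference in one stage is reviewed by \citet{neufeld}. Conditioning on the unmodified selection can give intervals of infinite expected length \citep{kivaranovic}. The remedies are sample splitting \citep{cox}, data carving \citep{fithian} and randomized selection \citep{tian,rasines}. The closest recent work is that of \citet{bakshi}, who draw winners with an exponential mechanism and obtain exact conditional intervals. Their bound on the loss in observed score is the temperature times $\log K$.

A second line keeps the empirical best and asks for marginal coverage. It includes the hybrid method of \citet{andrews} and the intervals of \citet{zrnic}. Most recently, \citet{shi} adapt to the number $m$ of real contenders, with a width of order $\sqrt{\log m}$. The one-stage methods in both lines work with fixed sample sizes, so their point estimates are subject to Theorem~\ref{thm:fixed}.

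Several of our tools are standard. Sampling by a race of exponential variables is the Gumbel-max construction; see \citet{li}. Survey samplers reuse random numbers to make samples overlap \citep{brewer}, and many-armed bandit algorithms exploit the fact that a random subset contains a good arm when good arms are plentiful \citep{berry}. Our bias correction is a form of Tweedie's formula \citep{efron}, and estimators of this kind appear in randomized selective inference \citep{tian}. Lemma~\ref{lem:info} is a Cram\'er--Rao bound for the leftover information of \citet{fithian}. We smooth with the sparsemax map \citep{martins} and the regularization of \citet{lasry}, and the scores in Appendix~\ref{app:any} are in the spirit of PAC-Bayes bounds \citep{mcallester}. To our knowledge, coupling the allocation to the selection lottery is new, as are the resulting guarantees.

\section{Experiment design}\label{sec:method}

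\subsection{Lottery}

Before the experiment, each treatment receives an independent ticket $E_k\sim\mathrm{Exp}(1)$. Call $k$ \emph{lucky} if $E_k\le q$, where $q$ is small. Every treatment receives a main sample, with mean $X_k\sim\calN(\mu_k,v)$. Each lucky treatment also receives a replicate, with mean $H_k$.

After the experiment, we compute a probability vector $\pi(X)$ from the main samples and select
\begin{equation}\label{eq:race}
W=\argmin_k E_k/\pi_k(X).
\end{equation}
Given $X$ and $E_w=t$, treatment $w$ wins with probability $\exp\{-t(1-\pi_w)/\pi_w\}$. Integrating over $t$ gives
\begin{equation}\label{eq:rho}
\PP(W=w\mid X)=\pi_w,\qquad \PP(W=w,\ E_w>q\mid X)=\rho_w:=\pi_we^{-q/\pi_w},
\end{equation}
with $\rho_w=0$ when $\pi_w=0$. The winner therefore has exactly the intended distribution, and an improbable winner has almost always been replicated.

\begin{example}
Let $q=0.05$, so that about one treatment in twenty is replicated. If $\pi(X)$ is uniform on $100$ contenders, the winner has a replicate with probability $1-e^{-5}>0.99$. This holds although the contenders were unknown when the replicates were assigned.
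\end{example}

Our estimator is
\begin{equation}\label{eq:est}
\hat\mu=\begin{cases}H_W,&E_W\le q,\\ X_W-v\,\partial_W\log\rho_W(X),&E_W>q,\end{cases}
\end{equation}
where $\partial_w$ is the derivative in $x_w$. We write $\tilde\mu$ for the same estimator without the correction term.

\subsection{Selection probabilities}

The correction in \eqref{eq:est} adds variance. A replicate that is larger than the main sample removes variance. Appendix~\ref{app:est} shows that the second effect outweighs the first if, for a small constant $c$ and all $w$ and $x$,
\begin{equation}\label{eq:smooth}
t\mapsto\pi_w(x+te_w)\ \text{ has an $\eta$-Lipschitz derivative, with }\eta\le cq/6.
\end{equation}

We also want $\pi(x)$ to be supported near the largest coordinate of $x$, in a window whose width does not depend on $K$. For $L>0$ and a nonempty set $A$ of treatments, let
\[
m_A(x)=\max\Big\{\sum_{k\in A}p_kx_k-\frac L2\sum_{k\in A}p_k^2:\ p\text{ is a probability vector on }A\Big\}.
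\]
This value and its gradient can be computed by sorting. Let $\psi$ be the distribution function of the density $(1-|t|)_+$. Set $F_0=0$, $F_K=1$, and
\begin{equation}\label{eq:pi}
F_k=\psi\Big(\frac{m_{\{1,\dots,k\}}-m_{\{k+1,\dots,K\}}}{L}\Big)\quad(0<k<K),\qquad \pi_k=F_k-F_{k-1}.
\end{equation}
Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[ht]
\caption{Lottery Design}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} extra budget $\eps\in(0,1]$ and tuning constant $c\in(0,1/2]$
\STATE Set $q=\eps/4$, $v=1/(1+\eps/2)$ and $L=10/\sqrt{c\eps}$
\STATE \textbf{Allocation}
\STATE \quad Draw the tickets $E_1,\dots,E_K$
\STATE \quad Give every treatment a main sample of size $1+\eps/2$, and every lucky one a replicate of size $2$
\STATE \textbf{Selection and Estimation}
\STATE \quad Compute $\pi(X)$ by \eqref{eq:pi}, the winner $W$ by \eqref{eq:race}, and $\hat\mu$ by \eqref{eq:est}
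\STATE \textbf{Output:} $W$ and $\hat\tau=\hat\mu-\hat\mu_0$
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}

Section~\ref{sec:upper} gives finite-sample guarantees. Section~\ref{sec:lower} shows that randomization is necessary and that our rate is optimal. Section~\ref{sec:frontier} gives the exact frontier.

\subsection{Nonasymptotic results}\label{sec:upper}

For $\alpha\in(0,1)$, let $h_\alpha=\Phi^{-1}(1-\alpha/2)\sqrt{1+1/N_0}$. This is the half-width of the usual interval for a prespecified effect in the reference experiment. Put $\alpha'=2\Phi\big(-h_\alpha/\sqrt{1/2+1/N_0}\big)$, so that $\alpha'<\alpha$.

\begin{theorem}[Empirical best]\label{thm:main}
Algorithm~\ref{alg} has $\EE N_k\le1+\eps$ for every $k$. For all $K$ and $\mu$, it has the following properties.
\begin{enumerate}
\item[(a)] It is curse-free.
\item[(b)] If $c\le\alpha-\alpha'$, then $\PP(|\tilde\mu-\hat\mu_0-\tau_w|\le h_\alpha\mid W=w)\ge1-\alpha$ for every possible winner $w$.
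\item[(c)] There is a coupling of $W$ and $J$ under which
\[
\mu_W\ge\mu_J-180\,c^{-1/2}\eps^{-3/2}\quad\text{almost surely}.
\]
Moreover, $\EE(\mu_{\max}-\mu_W)\le\sqrt{2\log K}+30/\sqrt{c\eps}$.
\end{enumerate}
\end{theorem}

For (a) and (c) one may take $c=1/2$. The proof is in Appendix~\ref{app:main}. It also shows that (a) and (c) hold for a variant whose total size never exceeds $(1+\eps)K+2$, so measuring the budget in expectation is inessential.

In practice the winner may be chosen by a rule that uses costs, prior information or a dose--response model. The next theorem places no restriction on the rule.

\begin{theorem}[Arbitrary selection rule]\label{thm:any}
Let $\calA$ be any measurable, possibly randomized, map from $\RR^K$ to $\{1,\dots,K\}$, and let $J_\calA$ be its output on the sample means of the reference experiment. For $\eps\in(0,1]$ and $c\in(0,1/2]$, there is a one-stage procedure with $\EE N_k\le1+\eps$ for every $k$ that satisfies (a) and (b) of Theorem~\ref{thm:main}, with $\tilde\mu$ an uncorrected sample mean. Its allocation does not depend on $\calA$. For every $\mu$, there is a coupling under which
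\[
\PP\Big(\mu_{J_\calA}-\mu_W>Cc^{-1/2}\eps^{-3/2}+C\eps^{-1/2}t\Big)\le5e^{-t^2/2},\qquad t>0,
\]
where $C$ is a universal constant.
\end{theorem}

Compare this with the two-stage trial that selects by $\calA$ and then confirms the winner on $n$ fresh units. By \eqref{eq:mse} and the triangle inequality, the root MSE of our one-stage procedure with $c=1/2$ exceeds that of this trial by at most $O(\eps^{-3/2})$, uniformly in $K$, $\mu$ and $\calA$.

To prove the theorem, we use a small auxiliary sample to score both single treatments and diffuse distributions over treatments. Each score is a lower confidence bound, penalized by the distance from what $\calA$ would select. The scores are Lipschitz in the main samples however irregular $\calA$ is. The best diffuse distribution enters the lottery as one additional candidate. Details are in Appendix~\ref{app:any}.

Both theorems bound the cost arm by arm. They therefore extend to known unequal variances, with reference sizes proportional to $\sigma_k^2$.

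\subsection{Optimality of the design}\label{sec:lower}

\begin{theorem}[Fixed sample sizes]\label{thm:fixed}
Fix $\eps\in(0,1)$, and consider fixed procedures with budget at most $1+\eps$ as $K\to\infty$.
\begin{enumerate}
\item[(a)] If they are curse-free, then $\ER\ge(1-o(1))\sqrt{2\log K/\eps}$.
\item[(b)] If they satisfy only $\sup_\mu\EE(\hat\mu-\mu_W)^2\le1$, then $\ER\ge(1-\eps-o(1))\sqrt{2\log K}$.
\end{enumerate}
\end{theorem}

Sample splitting attains (a). The factors $\sqrt{2\log K}$ and $\eps^{-1/2}$ are thus multiplied for fixed designs, whereas in Theorem~\ref{thm:main}(c) they are added. Part (b) allows bias and averages over the winner, so it also covers shrinkage, empirical Bayes and bootstrap corrections. At budget $2$, an even split is curse-free with $\ER=0$. Hence bounded extra regret requires a budget of exactly $2$ for fixed designs, while any budget above $1$ suffices for randomized ones.

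\begin{theorem}[Randomized sample sizes]\label{thm:lower}
There is $\eps_0>0$ such that, for each $\eps\in(0,\eps_0]$ and all sufficiently large $K$, every curse-free one-stage procedure with budget at most $1+\eps$ has $\ER\ge\eps^{-3/2}/250$.
\end{theorem}

The exponent has a simple explanation. Precise estimation forces the chance of selecting an arm to rise slowly with its mean, over a distance of order $\eps^{-1/2}$. Among $m$ tied competitors, the extra units lower the detection threshold by only about $\eps\sqrt{\log m}$. The gain covers the delay only when $\sqrt{\log m}$ reaches order $\eps^{-3/2}$. Theorems~\ref{thm:fixed} and~\ref{thm:lower} are proved in Appendices~\ref{app:fixed} and~\ref{app:lower}.

\subsection{Asymptotic result}\label{sec:frontier}

We now hold the budget at $1$ and consider the two terms of \eqref{eq:mse} in the worst case. Call a pair of positive numbers $(S,V)$ \emph{attainable} if there are one-stage procedures with budget at most $1$ that, as $K\to\infty$, satisfy \eqref{eq:goal} with $V+o(1)$ and have
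\[
\sup_\mu\EE(\mu_{\max}-\mu_W)^2\le(S+o(1))\,2\log K.
\]

\begin{theorem}[Exact frontier]\label{thm:frontier}
The pair $(S,V)$ is attainable if and only if, for some $\beta\in(0,1]$,
\[
S\ge\frac{1+\beta^2}{2}\qquad\text{and}\qquad V\ge\frac{1+\beta^2}{2}\Big(1+\log\frac1\beta\Big).
\]
The region is unchanged if \eqref{eq:goal} is weakened to $\sup_\mu\EE(\hat\mu-\mu_W)^2\le V+o(1)$. Under \eqref{eq:goal}, fixed procedures attain $(S,V)$ if and only if $1/S+1/V\le1$.
\end{theorem}

At $\beta=1$ we get $S=V=1$. To first order, the same units then serve fully for selection and fully for estimation, whereas a fixed design with $S=V$ has $S=V\ge2$. Exact conditional unbiasedness is free along the whole frontier. Letting $\beta\to0$ shows that, for fixed $N_0$, the minimax value of \eqref{eq:mse} over conditionally unbiased one-stage procedures is $(1+o(1))\,\sigma^2\log K/n$ in the original units. The optimal main sample sizes are proportional to $\max(\beta,u_k)$, with independent uniform variables $u_k$. The proof is in Appendix~\ref{app:frontier}.

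\section{Discussion}\label{sec:discussion}

The part of the winner's curse that grows with the number of treatments comes from fixing the sample sizes. It can be removed in one stage by tying a small amount of replication to the randomization that selects the winner. The guarantees average over this lottery, and Theorem~\ref{thm:fixed} shows that they cannot hold for each realized allocation.

Several questions remain.
\begin{itemize}
\item Constants. Our finite-sample constants are large and not optimized, and we report no simulations. The theorems do not show that Algorithm~\ref{alg}, as tuned here, beats sample splitting at moderate $K$.
\item Other outcome models. We assume independent Gaussian arms with known variances. The estimator \eqref{eq:est} stays exactly unbiased if $v$ is estimated from the sample variance, which is independent of the means. Non-Gaussian outcomes need a different correction.
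\item Computation. Algorithm~\ref{alg} runs in polynomial time. Theorem~\ref{thm:any} is an existence result, and we do not know an efficient implementation for a general rule.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Andrews et al.(2024)]{andrews} I. Andrews, T. Kitagawa and A. McCloskey. Inference on winners. \emph{Quart. J. Econ.} 139, 2024.
\bibitem[Bahadur and Goodman(1952)]{bahadur} R. R. Bahadur and L. A. Goodman. Impartial decision rules and sufficient statistics. \emph{Ann. Math. Statist.} 23, 1952.
\bibitem[Bakshi et al.(2026)]{bakshi} S. Bakshi, L. Gao, Z. Gao and S. Panigrahi. Flexible inference for winners with conditional validity. arXiv:2607.18545, 2026.
\bibitem[Berry et al.(1997)]{berry} D. A. Berry, R. W. Chen, A. Zame, D. C. Heath and L. A. Shepp. Bandit problems with infinitely many arms. \emph{Ann. Statist.} 25, 1997.
\bibitem[Brewer et al.(1972)]{brewer} K. R. W. Brewer, L. J. Early and S. F. Joyce. Selecting several samples from a single population. \emph{Austral. J. Statist.} 14, 1972.
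\bibitem[Cohen and Sackrowitz(1989)]{cohen} A. Cohen and H. B. Sackrowitz. Two stage conditionally unbiased estimators of the selected mean. \emph{Statist. Probab. Lett.} 8, 1989.
\bibitem[Cox(1975)]{cox} D. R. Cox. A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62, 1975.
\bibitem[Efron(2011)]{efron} B. Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106, 2011.
\bibitem[Fithian et al.(2014)]{fithian} W. Fithian, D. Sun and J. Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.
\bibitem[Kivaranovic and Leeb(2021)]{kivaranovic} D. Kivaranovic and H. Leeb. On the length of post-model-selection confidence intervals conditional on polyhedral constraints. \emph{J. Amer. Statist. Assoc.} 116, 2021.
\bibitem[Lasry and Lions(1986)]{lasry} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.} 55, 1986.
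\bibitem[Li and El Gamal(2018)]{li} C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem[Martins and Astudillo(2016)]{martins} A. Martins and R. Astudillo. From softmax to sparsemax: a sparse model of attention and multi-label classification. \emph{ICML}, 2016.
\bibitem[McAllester(1999)]{mcallester} D. McAllester. Some PAC-Bayesian theorems. \emph{Machine Learning} 37, 1999.
\bibitem[Neufeld et al.(2026)]{neufeld} A. Neufeld, R. Perry and D. Witten. Inference conditional on selection: a review. arXiv:2604.09779, 2026.
\bibitem[Rasines and Young(2023)]{rasines} D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. \emph{Biometrika} 110, 2023.
\bibitem[Shi and Barber(2026)]{shi} K. Shi and R. F. Barber. Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403, 2026.
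\bibitem[Stallard et al.(2008)]{stallard} N. Stallard, S. Todd and J. Whitehead. Estimation following selection of the largest of two normal means. \emph{J. Statist. Plann. Inference} 138, 2008.
\bibitem[Tian and Taylor(2018)]{tian} X. Tian and J. Taylor. Selective inference with a randomized response. \emph{Ann. Statist.} 46, 2018.
\bibitem[Xu et al.(2025)]{xu} J. Xu, J. Qian and Z. Gao. MUSE: Multi-treatment experiment design for winner selection and effect estimation. arXiv:2510.04489, 2025.
\bibitem[Zrnic and Fithian(2025)]{zrnic} T. Zrnic and W. Fithian. A flexible defense against the winner's curse. \emph{Ann. Statist.}, 2025.
\end{thebibliography}

\appendix

\section{Estimator derivations}\label{app:est}

The following lemma allows the lottery to include candidates other than the $K$ treatments, since \eqref{eq:rho} is unaffected by them.

\begin{lemma}\label{lem:lottery}
Let $X$ have independent coordinates, with $\zeta=X_w-\mu_w\sim\calN(0,v)$, and let $H_w\sim\calN(\mu_w,v')$ be independent of $X$ and the tickets. Suppose that \eqref{eq:smooth} holds. Write $\pi=\pi_w(X)$ and $\rho=\rho_w(X)$. Then
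\begin{align}
\EE[(\hat\mu-\mu_w)\1\{W=w\}]&=0,\label{eq:l1}\\
\EE[(\hat\mu-\mu_w)^2\1\{W=w\}]&\le v\,\EE\rho+(v'+cv^2)\,\EE(\pi-\rho),\label{eq:l2}\\
\EE[\rho\,\zeta^2/v]&\le\EE\rho+cv\,\EE(\pi-\rho).\label{eq:l3}
\end{align}
Moreover, for every even measurable $h:\RR\to[0,1]$,
\begin{equation}\label{eq:l4}
\EE[\rho\,h(\zeta)]\le\EE h(\zeta)\,\EE\rho+cv\,\EE(\pi-\rho).
\end{equation}
\end{lemma}

\begin{proof}
Condition on the other coordinates of $X$, and use primes on $\pi$ and $\rho$ for derivatives in $x_w$. Since $0\le\pi+t\pi'+\eta t^2/2$ for all real $t$, we have $\pi'^2\le2\eta\pi$. The map $p\mapsto pe^{-q/p}$ is smooth on $[0,1]$, and all its derivatives vanish at zero. Hence $\rho'$ is bounded and Lipschitz, and $\rho=\rho'=\rho''=0$ almost everywhere on $\{\pi=0\}$. On that set we read $\rho'^2/\rho$ as zero.

Elsewhere put $z=q/\pi$. Then $\rho'=(1+z)e^{-z}\pi'$, and almost everywhere
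\[
\rho''=e^{-z}\Big[(1+z)\pi''+z^2\frac{\pi'^2}{\pi}\Big],\qquad
\frac{\rho'^2}{\rho}-\rho''=e^{-z}\Big[(1+2z)\frac{\pi'^2}{\pi}-(1+z)\pi''\Big].
\]
In absolute value these are at most $\eta e^{-z}(1+z+2z^2)$ and $\eta e^{-z}(3+5z)$. On the other hand,
\[
c(\pi-\rho)=cq\,e^{-z}\,\frac{e^z-1}{z}\ge\eta e^{-z}\big(6+3z+z^2+z^3/4\big).
\]
For $z\ge0$, the last polynomial exceeds both $1+z+2z^2$ and $3+5z$. Therefore
\begin{equation}\label{eq:key}
|\rho''|\le c(\pi-\rho),\qquad \rho'^2/\rho-\rho''\le c(\pi-\rho).
\end{equation}

Gaussian integration by parts gives
\[
\EE[\rho\zeta]=v\EE\rho',\qquad\EE[\rho'\zeta]=v\EE\rho'',\qquad\EE[\rho\zeta^2]=v\EE\rho+v^2\EE\rho''.
\]
The third identity and \eqref{eq:key} prove \eqref{eq:l3}. By \eqref{eq:rho}, the event $\{W=w,E_w>q\}$ contributes $\EE[\rho\zeta-v\rho']=0$ to the first moment of $\hat\mu-\mu_w$. It contributes
\[
\EE\big[\rho(\zeta-v\rho'/\rho)^2\big]=v\EE\rho+v^2\EE[\rho'^2/\rho-\rho'']
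\]
to the second moment. The event $\{W=w,E_w\le q\}$ is independent of $H_w$, so it contributes $0$ and $v'\EE(\pi-\rho)$. This proves \eqref{eq:l1} and \eqref{eq:l2}.

For \eqref{eq:l4}, let $h_0(s)=h(\sqrt v\,s)-\EE h(\zeta)$ and $k(t)=\int_t^\infty(s-t)h_0(s)\phi(s)\,ds$. Then $k''=h_0\phi$. The function $k$ is even, because $h_0$ is even and $\int h_0\phi=0$. For $t\ge0$,
\[
|k(t)|\le\int_0^\infty u\,\phi(t+u)\,du\le\phi(t).
\]
Integrating by parts twice gives $\EE[\rho\,h_0(\zeta/\sqrt v)]\le v\EE|\rho''|$. Now apply \eqref{eq:key}.
\end{proof}

\section{Proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:pi}
Equation \eqref{eq:pi} defines a probability vector. As a function of $x_w$, $\pi_w$ is nondecreasing and has a $4/L^2$-Lipschitz derivative. Moreover, $\pi_w(x)=0$ whenever $x_w\le\max_kx_k-3L$.
\end{lemma}

\begin{proof}
The maximizer in the definition of $m_A$ is the Euclidean projection of $(x_k/L)_{k\in A}$ onto the simplex, and it is the gradient of $m_A$. Thus $\partial_wm_A$ lies in $[0,1]$ and is $1/L$-Lipschitz. The maximizer has the form $p_k=(x_k-\lambda)_+/L$, where $\lambda\ge\max_Ax-L$ because $p_k\le1$. So deleting an index $k$ with $x_k\le\max_Ax-L$ does not change $m_A$. Also, $m_A$ is nondecreasing in $A$, and $\max_Ax-L/2\le m_A\le\max_Ax$.

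It follows that $F_k$ is nondecreasing in $k$, so $\pi$ is a probability vector. The coordinate $x_w$ enters only one of the two terms in the argument of $F_k$. Hence $F_w$ is nondecreasing and $F_{w-1}$ is nonincreasing in $x_w$. Since $0\le\psi'\le1$ and $\psi'$ is $1$-Lipschitz, each has a $2/L^2$-Lipschitz derivative in $x_w$.

Finally, let $x_w\le x_j-3L$, where $x_j=\max_kx_k$. Suppose $j<w$; the other case is symmetric. Then $m_{\{1,\dots,w\}}=m_{\{1,\dots,w-1\}}\ge x_j-L/2$. If some $k>w$ has $x_k\ge x_w+L$, then also $m_{\{w,\dots,K\}}=m_{\{w+1,\dots,K\}}$, and so $F_w=F_{w-1}$. Otherwise $m_{\{w,\dots,K\}}\le x_j-2L$, and so $F_{w-1}=F_w=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\EE N_k\le1+\eps/2+2q=1+\eps$. Condition \eqref{eq:smooth} holds because $4/L^2=c\eps/25\le cq/6$. Apply Lemma~\ref{lem:lottery} with $v\le1$ and $v'=1/2$. The right side of \eqref{eq:l2} is at most $\EE\pi=\PP(W=w)$, which together with \eqref{eq:l1} proves (a).

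For (b), let $h(t)=\PP(|t-(\hat\mu_0-\mu_0)|>h_\alpha)$. This function is even, and $\EE h(\zeta)\le\alpha$ because $v\le1$. When the replicate is used, the interval fails with probability $\alpha'$. By \eqref{eq:l4}, the probability that $W=w$ and the interval fails is at most
\[
\alpha\,\EE\rho+(c+\alpha')\,\EE(\pi-\rho)\le\alpha\,\PP(W=w).
\]

For (c), write $X=\mu+Z/\lambda$, with $Z$ standard normal and $\lambda=\sqrt{1+\eps/2}$. Define $J=\argmax_k(\mu_k+Z_k)$, which has the required distribution. By this definition and Lemma~\ref{lem:pi},
\[
\mu_J+Z_J\ge\mu_W+Z_W,\qquad \lambda\mu_W+Z_W\ge\lambda\mu_J+Z_J-3L\lambda.
\]
Adding the two inequalities gives $\mu_J-\mu_W\le3L\lambda/(\lambda-1)\le18L/\eps$. Lemma~\ref{lem:pi} also gives $\mu_{\max}-\mu_W\le3L+\max_kZ_k-Z_*$, where $*$ denotes a best arm. Since $\EE\max_kZ_k\le b$, the second bound follows.
\end{proof}

To bound the total size surely, divide a replicate budget of $2(1+qK)$ equally among the $M$ lucky treatments. Given $X$, $E_w$ and $W=w$, the other tickets are independent exponential variables conditioned to exceed certain thresholds. Each is therefore at most $q$ with probability at most $q$. Hence the conditional mean of $M$ is at most $1+qK$, and the conditional variance of $H_w$ is at most $1/2$. The proofs of (a) and (c) apply unchanged.

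\subsection{Proof of Theorem~\ref{thm:any}}\label{app:any}

We first construct a smooth partition of unity whose bounds depend neither on the dimension nor on the number of parts.

\begin{lemma}\label{lem:partition}
Let $j$ map $\RR^K$ to a finite ordered set, and let $r>0$. There are probability vectors $\pi(x)$ on that set with the following properties. Along every line, each $\pi_k$ has an $8/r^2$-Lipschitz derivative. If $\pi_k(x)>0$, then $j(z)=k$ for some $z$ with $\|z-x\|\le2r$.
\end{lemma}

\begin{proof}
For $f:\RR^K\to[0,1]$, define the Lasry--Lions regularization $\mathcal Lf$ by
\[
h(y)=\inf_z\big\{f(z)+\|z-y\|^2/r^2\big\},\qquad \mathcal Lf(x)=\sup_y\big\{h(y)-2\|y-x\|^2/r^2\big\}.
\]
The operator $\mathcal L$ preserves order and constants. Since $f$ and $h$ take values in $[0,1]$, both optimizations can be restricted to balls of radius $r$. So $\mathcal Lf(x)$ depends only on the values of $f$ within distance $2r$ of $x$.

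The function $\mathcal Lf(x)+2\|x\|^2/r^2$ is convex, being a supremum of affine functions. Likewise $h(y)-\|y\|^2/r^2$ is concave. Therefore
\[
\mathcal Lf(x)-2\|x\|^2/r^2=\sup_y\big\{h(y)-\|y\|^2/r^2-\|y-2x\|^2/r^2\big\}
\]
is concave, being a partial supremum of a jointly concave function. Hence $\mathcal Lf$ has a $4/r^2$-Lipschitz derivative along every line. Take $\pi_k=\mathcal L\1\{j\le k\}-\mathcal L\1\{j<k\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
\textbf{Allocation.} Let $q=\eps/7$. Each treatment receives three independent samples. The main sample has size $1+q$ and mean $X_k$. The other two have size $q$ and means $U_k$ and $U'_k$. Each treatment also has two independent tickets $E_k$ and $E'_k$, and receives a replicate of size $2$ if either ticket is at most $q$. Thus $\EE N_k\le1+3q+4q=1+\eps$.

\medskip\noindent\textbf{Scores.} Put $s^2=q/(1+q)$, and let $a_x$ be the distribution of $\calA(x+sZ)$ for a standard normal vector $Z$. A draw from $a_X$ has the distribution of $J_\calA$. We couple by drawing $J_\calA$ from $a_X$ with fresh randomness. If $a_x(k)=0$ for one $x$, this holds for all $x$, and we exclude $k$ from selection.

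Let $g(t)=\sqrt{2\log(1/t)}$ on $(0,1]$. This function is decreasing and satisfies $g(tt')\le g(t)+g(t')$. For any event $D$ and vector $u$, Jensen's inequality gives
\[
\exp\langle u,\EE[Z\mid D]\rangle\le e^{\|u\|^2/2}/\PP(D),
\]
and hence $\|\EE[Z\mid D]\|\le g(\PP(D))$. For a nonempty set $B$ of treatments, we have
\[
\nabla_x\log a_x(B)=s^{-1}\EE[Z\mid\calA(x+sZ)\in B].
\]
It follows that $x\mapsto g(a_x(B))$ is $1/s$-Lipschitz. (If $a_x(B)=1$ somewhere, this function is identically zero.)

Set $\kappa=\sqrt{2/q}$ and $\delta=cq^2$. For a distribution $p$ on the treatments, define
\[
d(p,x)=\max_{B:\,p(B)>0}\big\{g(a_x(B))-g(p(B))\big\}\ge0,\qquad G(p,x)=\min_{k:\,p_k>0}U_k-\kappa\,d(p,x).
\]
Note that $d(e_k,x)=g(a_x(k))$. Give treatment $k$ the score $G_k(x)=G(e_k,x)$. Add one more candidate $\star$, with score
\[
G_\star(x)=\max\{G(p,x):\ \max_kp_k\le\delta\}.
\]
If no such $p$ exists, omit $\star$. Otherwise the maximum is over a compact set and $G$ is upper semicontinuous in $(p,x,U)$, so there is a measurable maximizer $p^\star$. Given $U$, every score is $\Lambda$-Lipschitz in $x$, where $\Lambda=\kappa/s\le2/q$.

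\medskip\noindent\textbf{Selection and estimation.} Given $U$, let $j(x)$ be the first candidate with the largest score. Apply Lemma~\ref{lem:partition} with $r=\sqrt{48/(cq)}$, so that $\pi$ satisfies \eqref{eq:smooth}. The sets $\{j>k\}$ are open, so the optimizations in that lemma may be restricted to rational points. This shows that $\pi$ is measurable in $(x,U)$. Writing $\Gamma$ for the largest score at $X$, we have
\begin{equation}\label{eq:near}
\pi_k(X)>0\quad\Longrightarrow\quad G_k(X)\ge\Gamma-4\Lambda r.
\end{equation}

Run the lottery \eqref{eq:race} with an additional ticket $E_\star$. If a treatment wins, select it and use \eqref{eq:est}. Conditionally on $U$, the proof of Theorem~\ref{thm:main} gives (a) and (b) on the event that $w$ is selected in this way.

If $\star$ wins, select $W=\argmin_kE'_k/p^\star_k$. Set $\hat\mu=\tilde\mu=H_W$ if $E'_W\le q$, and $\hat\mu=\tilde\mu=U'_W$ otherwise. Neither sample was used in selection, so the estimate is conditionally unbiased. By \eqref{eq:rho}, given that $w$ is selected in this way, the second case has probability at most $e^{-q/\delta}\le\delta/q=cq$. The conditional variance is therefore at most $1/2+cq\cdot(1/q)\le1$, and the interval fails with conditional probability at most $\alpha'+c$. Combining the two ways of selecting $w$ proves (a) and (b).

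\medskip\noindent\textbf{Lower bound on $\mu_W$.} The variables $\xi_k=\sqrt q\,(U_k-\mu_k)$ are standard normal and independent of $X$. Let $\Xi=\sum_ka_X(k)e^{\xi_k^2/4}$. Since $\EE\Xi=\sqrt2$, we have $\Xi\le e^{t^2/2}$ outside an event of probability at most $\sqrt2\,e^{-t^2/2}$. Assume this bound holds.

Given $X$, $U$ and the outcome of the first lottery, $W$ has a distribution $p$ equal to some $e_k$ or to $p^\star$. By \eqref{eq:near}, $G(p,X)\ge\Gamma-4\Lambda r$. Write $d=d(p,X)$ and $B=\{k:\xi_k>\sqrt2(d+2t)\}$. Markov's inequality gives
\[
a_X(B)\le\Xi\,e^{-(d+2t)^2/2}\le e^{-(d+t)^2/2}.
\]
By the definition of $d$, either $p(B)=0$ or $g(p(B))\ge t$. In both cases $p(B)\le e^{-t^2/2}$. When $W\notin B$,
\begin{equation}\label{eq:muW}
\mu_W\ge U_W-\kappa(d+2t)\ge G(p,X)-2\kappa t\ge\Gamma-4\Lambda r-2\kappa t.
\end{equation}

\medskip\noindent\textbf{Upper bound on $\mu_{J_\calA}$.} Let $B'=\{k:U_k>\Gamma+\kappa g(\delta)+\kappa t\}$. We claim that $a_X(B')\le e^{-t^2/2}$. Suppose not, and let $p=a_X(\cdot\mid B')$. For every set $B$ we have $a_X(B)\ge p(B)\,a_X(B')$, so $d(p,X)\le g(a_X(B'))\le t$. If all $p_k\le\delta$, then $G_\star(X)\ge G(p,X)>\Gamma$. If some $p_k>\delta$, then $k\in B'$ and $g(a_X(k))\le g(\delta)+t$, so $G_k(X)>\Gamma$. Both conclusions contradict the definition of $\Gamma$, and the claim follows.

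Since $J_\calA$ is independent of $U$, the variable $\xi_{J_\calA}$ is standard normal. Hence, outside an event of probability at most $2e^{-t^2/2}$, we have $J_\calA\notin B'$ and $\xi_{J_\calA}\ge-t$, and so
\[
\mu_{J_\calA}\le\Gamma+\kappa g(\delta)+2\kappa t.
\]
Together with \eqref{eq:muW}, this shows that with probability at least $1-5e^{-t^2/2}$,
\[
\mu_{J_\calA}-\mu_W\le4\Lambda r+\kappa g(\delta)+4\kappa t.
\]
The first two terms are $O(c^{-1/2}\eps^{-3/2})$, and $\kappa=O(\eps^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

The next two lemmas apply to every one-stage procedure with finite budget. Fix an arm $w$ and the means of the other arms. Let $p(t)$ be the probability of $\{W=w\}$ when $\mu_w=t$. The laws for different $t$ are mutually absolutely continuous, so $p$ is either identically zero or everywhere positive.

\begin{lemma}\label{lem:detect}
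For $s,t>0$, we have $p(t)\le\PP(N_w>s)+\Phi\big(\Phi^{-1}(p(0))+t\sqrt s\big)$.
\end{lemma}

\begin{proof}
The event $\{W=w,N_w\le s\}$ can be simulated from a sample of size $s$ on arm $w$ and independent randomization. It defines a test of $\mu_w=0$ with level at most $p(0)$. The Neyman--Pearson lemma bounds its power.
\end{proof}

\begin{lemma}\label{lem:info}
If \eqref{eq:goal} holds and $p>0$, then
\[
p''\ge p\,(\log p)''\ge\EE\big[(1/V-N_w)\1\{W=w\}\big].
\]
\end{lemma}

\begin{proof}
Let $I=\1\{W=w\}$, and let $\Sigma$ be the score for $t$. Given the sample sizes, $\Sigma\sim\calN(0,N_w)$. Since $\EE N_w<\infty$, dominated convergence gives $p'=\EE[\Sigma I]$ and $p''=\EE[(\Sigma^2-N_w)I]$. It also shows that the density $f_t$ of the experiment is differentiable in quadratic mean.

We may differentiate $\EE[\hat\mu I]=tp(t)$ under the expectation. Indeed, the difference quotient is the inner product of $(\sqrt{f_{t+h}}-\sqrt{f_t})/h$ and $\hat\mu I(\sqrt{f_{t+h}}+\sqrt{f_t})$. The first factor converges in $L^2$. The second converges pointwise and is bounded in $L^2$ by \eqref{eq:goal}, so it converges weakly. We obtain
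\[
\EE[(\hat\mu-t)(\Sigma-p'/p)I]=p.
\]
By the Cauchy--Schwarz inequality, $p^2\le Vp\,\big(p''+\EE[N_wI]-p'^2/p\big)$. Since $p''-p'^2/p=p(\log p)''$, the claim follows.
\end{proof}

In the remaining proofs, let
\[
\calW=\{w:\ \PP(W=w)\le(\log K)/K\text{ when }\mu=0\}.
\]
Then $|\calW|\ge K-K/\log K$. We also use the elementary fact that $\EE\mu_J=(1-o(1))\lambda b$ when $\mu=\lambda be_w$ and $\lambda>1$ is fixed.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(a) Consider more generally fixed procedures with budget at most $\bar N$ that satisfy \eqref{eq:goal}. Some $w\in\calW$ has $N_w\le\bar N+o(1)$. Set the other means to zero. We claim that
\begin{equation}\label{eq:fixed}
p(\lambda b)\to0\qquad\text{for every fixed }\lambda>0\text{ with }\lambda^2(\bar N-1/V)<1.
\end{equation}
We may assume $p>0$. Choose $\theta>0$ with $\bar N-1/V<\theta<\lambda^{-2}$. By Lemma~\ref{lem:info}, $\ell=\log p$ satisfies $\ell''\ge-\theta$ for large $K$. Since $\ell\le0$, Taylor's formula gives $\ell'^2\le-2\theta\ell$. Thus $\sqrt{-2\ell}$ is $\sqrt\theta$-Lipschitz. It is at least $(1-o(1))b$ at zero, so it tends to infinity at $\lambda b$. This proves \eqref{eq:fixed}.

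Now take $\bar N=1+\eps$, $V=1$ and $1<\lambda<\eps^{-1/2}$. Then $\ER\ge(1-o(1))\lambda b$. Let $\lambda\uparrow\eps^{-1/2}$.

\medskip
(b) Fix $N\in(1+\eps,2)$ and $\theta\in(N-1,1)$. The number $K'$ of arms with $N_k\le N$ is at least $(1-(1+\eps)/N)K$. Call these arms active, and give the procedure extra observations so that each has size exactly $N$. Put $D=1+\sqrt{2\log K'/\theta}$. Draw the active means independently from the density proportional to $e^{\theta x^2/2}$ on $[-D,0]$, and set the other means to $-D$.

The normalizing constant lies between $\frac12e^{\theta(D-1/2)^2/2}$ and $De^{\theta D^2/2}$, while $K'=e^{\theta(D-1)^2/2}$. So the expected number of active means in $dx$ is $\omega e^{\theta x^2/2}dx$, where $\omega\to0$ and $\log(1/\omega)=O(D)$. Consequently, for fixed $R>0$ and $a\in(0,1)$,
\begin{equation}\label{eq:top}
\PP(\mu_{\max}\ge-R)\to0,\qquad\PP(\mu_{\max}\ge-aD)\to1.
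\end{equation}

We first show that $\EE\mu_J=-o(D)$ under this prior. Fix $a'\in(0,1)$ and put $a=a'(1-\sqrt\theta)/2$. By \eqref{eq:top}, applied with $a/2$, the largest observation in the reference experiment exceeds $-aD$ with probability tending to one. The expected number of arms with mean at most $-a'D$ and observation above $-aD$ is at most
\[
\omega\int_{a'D}^De^{\theta x^2/2-(x-aD)^2/2}\,dx+Ke^{-(1-a)^2D^2/2}.
\]
This tends to zero, because $x-aD\ge x(1+\sqrt\theta)/2$ for $x\ge a'D$. Thus $\PP(\mu_J>-a'D)\to1$. Since $-D\le\mu_J\le0$ and $a'$ is arbitrary, $\EE\mu_J=-o(D)$.

Now consider the procedure. The posterior distribution of an active mean is $\calN(y_k,\nu)$ truncated to $[-D,0]$. Here $\nu=1/(N-\theta)>1$, and $y_k$ is $N\nu$ times the sample mean. Fix a large $R$ and distinguish three cases.
\begin{itemize}
\item $W$ is active and $y_W\in[-D+R,-R]$. The posterior variance of $\mu_W$ is then at least a number $\nu_R$, where $\nu_R\to\nu$ as $R\to\infty$. The mean squared error is at most $1$, so this case has probability at most $1/\nu_R$.
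\item $W$ is active and $y_W>-R$. The posterior probability of $\mu_W\ge-R$ is then at least $1/3$. By \eqref{eq:top}, this case has probability $o(1)$.
\item In the remaining case, the posterior mean of $\mu_W$ is at most $-D+R+\sqrt\nu$.
\end{itemize}
All means are nonpositive, so $\EE\mu_W\le-(1-1/\nu_R-o(1))D$. The extra regret is at least its average under the prior, and $D\sim b/\sqrt\theta$. Hence $\liminf\ER/b\ge(1-1/\nu_R)/\sqrt\theta$. Let $R\to\infty$, $\theta\uparrow1$ and $N\downarrow1+\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Fix a small $\eps$, and suppose that $\ER<\eps^{-3/2}/250$ along a sequence $K\to\infty$.

We first show that most arms cannot be undersampled. Fix $s\in(0,1)$ and $1<\lambda<s^{-1/2}$. For $w\in\calW$ and $\mu=\lambda be_w$, Lemma~\ref{lem:detect} gives $\EE\mu_W\le\lambda b\,(\PP(N_w>s)+o(1))$. Since $\ER$ is bounded, $\PP(N_w\le s)\to0$ uniformly on $\calW$. As $s$ is arbitrary, $\EE(1-N_w)_+\to0$ uniformly on $\calW$. The budget constraint now gives
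\[
\sum_{w\in\calW}\EE(N_w-1)_+=\sum_{w\in\calW}\big\{\EE N_w-1+\EE(1-N_w)_+\big\}\le(\eps+o(1))K.
\]
Hence, for large $K$, at least $K/3$ arms satisfy
\begin{equation}\label{eq:excess}
\EE(N_w-1)_+\le2\eps.
\end{equation}

Write $b_m=\Phi^{-1}(1-1/m)$, and let $m$ be the least integer with $b_m\ge\eps^{-3/2}/100$. Then $b_m\le\eps^{-3/2}/100+1$. Choose $m$ arms satisfying \eqref{eq:excess} and give them mean zero. Give all other arms mean $-R$, with $R$ large. One of the $m$ arms, say $w$, is selected with probability at most $1/m$. We vary its mean, so that $p(0)\le1/m$.

By \eqref{eq:excess}, $\PP(N_w>1+20\eps)\le0.1$. At $t_0=(b_m-2)/\sqrt{1+20\eps}$, Lemma~\ref{lem:detect} therefore gives
\[
p(t_0)\le0.1+\Phi(-2)\le0.13.
\]
Lemma~\ref{lem:info} and \eqref{eq:excess} give $p''\ge-2\eps$, which is trivially true if $p\equiv0$. Since $0\le p\le1$, we have $1\ge p'(t)h-\eps h^2$ for all $h$, and thus $|p'|\le2\sqrt\eps$. Put $t_1=b_m+4$. Then $t_1-t_0\le6+10\eps b_m$, so for small $\eps$,
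\[
p(t_1)\le0.13+12\sqrt\eps+20\eps^{3/2}b_m\le1/2.
\]
Hence $\EE\mu_W\le t_1/2$ when $\mu_w=t_1$.

In the reference experiment with these means, the observation of $w$ falls below $b_m+2$ with probability $\Phi(-2)$. One of the other $m-1$ observations exceeds that level with probability at most $m\Phi(-b_m-2)\le e^{-2b_m-2}$. For small $\eps$ these probabilities sum to less than $0.05$. The contribution of the remaining arms to $\EE\mu_J$ vanishes as $R\to\infty$. So $\EE\mu_J\ge0.9\,t_1$ for large $R$. This gives $\ER\ge0.4\,t_1\ge\eps^{-3/2}/250$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frontier}}\label{app:frontier}

\begin{proof}
\textbf{Attainability.} Fix $\beta\in(0,1]$, and let $S=(1+\beta^2)/2$ and $V=S(1+\log(1/\beta))$. Draw main sample sizes $M_k=\max(\beta,u_k)/S$, with $u_k$ independent and uniform on $[0,1]$. With $v_k=1/M_k$, we have
\[
\EE M_k=1,\qquad\EE v_k=V\ge1,\qquad\tfrac12\le v_k\le1/\beta,\qquad\PP(M_k\le s)\le Ss\quad(s>0).
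\]
Write $X_k=\mu_k+\sqrt{v_k}Z_k$, and apply \eqref{eq:pi} to the lower confidence bounds
\[
y_k=X_k-b\sqrt{v_k}=\mu_k+\sqrt{v_k}(Z_k-b).
\]
Run the lottery with $q=1/b$, $c=\beta^2/4$, $L=\sqrt{24/(cq)}=o(b)$, and replicates of size $4$. Use \eqref{eq:est} with $v=v_W$. The budget is at most $1+4/b$. Dividing all sizes by this factor, and rescaling the outcomes accordingly, changes both errors by a factor $1+o(1)$.

For the estimation error, apply Lemma~\ref{lem:lottery} conditionally on the $M_k$. The estimator is conditionally unbiased. Since $1/4+cv_w^2\le1/2\le v_w$,
\begin{align*}
\EE[(\hat\mu-\mu_w)^2\1\{W=w\}]&\le\EE\big[v_w\rho+(\pi-\rho)/2\big]\\
&\le\EE\big[v_w\pi\1\{Z_w\le b\}\big]+\EE\big[(V\pi+\rho/\beta)\1\{Z_w>b\}\big].
\end{align*}
Condition on $Z$ and on the sizes of the other arms. If $Z_w\le b$, then $\pi$ is nonincreasing in $v_w$ by Lemma~\ref{lem:pi}, so the covariance of $v_w$ and $\pi$ is nonpositive. The first term is therefore at most $V\EE[\pi\1\{Z_w\le b\}]$. By \eqref{eq:l3} and $cv_w\le1$,
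\[
\EE[\rho\1\{Z_w>b\}]\le\EE[\rho Z_w^2]/b^2\le\EE\pi/b^2.
\]
Thus $\var(\hat\mu\mid W=w)\le V+1/(\beta b^2)$.

For the selection error, let $*$ be a best arm, and define
\[
D=3L+\beta^{-1/2}\Big(|Z_*|+\max_k(Z_k-b)_+\Big),\qquad Y=\max_{k\ne*}y_k,\qquad G=(\mu_{\max}-Y-D)_+.
\]
Then $\EE D^2=o(b^2)$, and $G$ is independent of $M_*$. If $W\ne*$, Lemma~\ref{lem:pi} gives $\mu_W\ge Y-D$ and
\[
Y\ge y_W\ge y_*-3L\ge\mu_{\max}-b/\sqrt{M_*}-D.
\]
Hence $\mu_{\max}-\mu_W\le G\,\1\{M_*G^2\le b^2\}+2D$. Conditioning on $G$ shows that the first term has second moment at most $Sb^2$. This gives the required bound, uniformly in $\mu$.

\medskip\noindent\textbf{Necessity.} We use only the weaker requirement on the estimator. Choose $w\in\calW$ with $\EE N_w\le1+o(1)$. Along a subsequence, $N_w$ converges in distribution to a variable $N$ with $\EE N\le1$. Let $Q$ be the quantile function of $N$.

For $0<s<s'$ and $\mu=(b/\sqrt{s'})e_w$, Lemma~\ref{lem:detect} gives
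\[
\EE(\mu_{\max}-\mu_W)^2\ge\frac{b^2}{s'}\big(\PP(N_w\le s)-o(1)\big).
\]
It follows that $\PP(N\le s)\le Ss$ for all $s\ge0$, and so $Q(u)\ge u/S$.

Next fix a large $K$, draw $\mu_w\sim\calN(A,\nu)$, and set the other means to zero. The worst-case selection error is finite, so $\PP(W\ne w)\to0$ as $A\to\infty$. The posterior distribution of $\mu_w$ is normal with precision $N_w+1/\nu$, and its center minimizes any truncated squared loss. Thus, for $R>0$ and an independent standard normal $Z$,
\[
\sup_\mu\EE(\hat\mu-\mu_W)^2\ge\EE\min\Big\{\frac{Z^2}{N_w+1/\nu},\,R\Big\}-R\,\PP(W\ne w).
\]
Let $A\to\infty$, and then $R,\nu\to\infty$. The right side tends to $\EE[1/N_w]$. By Fatou's lemma, $V\ge\int_0^1du/Q(u)$.

It remains to minimize $\int1/Q$ subject to $\int Q\le1$ and $Q(u)\ge u/S$. If $S\ge1$, Jensen's inequality gives $V\ge1$, which is the case $\beta=1$. If $S<1/2$, the constraints are infeasible. If $S=1/2$, they force $Q(u)=2u$ almost everywhere, and the integral diverges. Otherwise put $\beta=\sqrt{2S-1}$. For each $u$, the value $Q^*(u)=\max(\beta,u)/S$ minimizes $1/x+(S/\beta)^2x$ over $x\ge u/S$. Since $\int Q^*=1\ge\int Q$, we conclude that
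\[
V\ge\int_0^1\frac{du}{Q(u)}\ge\int_0^1\frac{du}{Q^*(u)}=S\Big(1+\log\frac1\beta\Big).
\]

\medskip\noindent\textbf{Fixed procedures.} Apply \eqref{eq:fixed} with $\bar N=1$; its proof is unaffected by an $o(1)$ term in $V$. It gives $S\ge\lambda^2$ whenever $\lambda^2(1-1/V)<1$. Hence $V>1$ and $1/S+1/V\le1$. Conversely, every such pair is attained by selecting the empirical best on samples of size $1/S$ and estimating on independent samples of size $1/V$.
\end{proof}

\end{document}
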